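# The Price of Prototypes in Online Category Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron-type algorithms for category ranking keep one prototype for each of $k$ topics and sort the topics by inner product. We determine, up to logarithmic factors, what this representation costs. Assume that some set of prototypes ranks every document perfectly, and still does so when the document is perturbed by less than a fraction $\gamma$ of its norm. We prove that every deterministic algorithm that ranks by prototypes can be forced to make $\Omega(k^2/(\gamma^2\log k))$ mistakes, whatever its update rule and running time. This holds for single-label data and, at fixed $\gamma$, in dimension $O(\log k)$. We then give a polynomial-time prototype algorithm that makes $O(k^2\log(k/\gamma)/\gamma^2)$ mistakes in any dimension. Finally, we show that an algorithm without prototypes needs only $O(k\log^3k/\gamma^2)$ mistakes, with time and memory nearly linear in $k$. Ranking by prototypes thus costs a factor of about $k$, even when the data are generated by prototypes.

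## 1. Introduction

This paper studies online topic ranking. Documents arrive one at a time. For each document the learner orders $k$ topics and is then told which of them are relevant. Crammer and Singer (2003) proposed for this task the MMP family of additive algorithms, which keep a single prototype vector per topic. Their aim was the accuracy of comparing all pairs of topics without its quadratic cost, and they compared twenty combinations of update and loss to that end. We ask how well *any* rule for maintaining $k$ prototypes can do.

The answer depends on how separation is measured. MMP is analyzed in terms of the smallest gap between scores divided by the norm of all the prototypes together. We call this the Frobenius margin, $\phi$. It can be tiny when topics differ on several scales. In a news corpus, the prototypes of `corn` and `wheat` may be close to each other and far from that of `sport`. The score gap between the first two is then small even if no document lies near the hyperplane that separates them.

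The distance to these hyperplanes is the *geometric margin*, $\gamma$. It governs pairwise methods (Platt et al., 1999), and it corresponds to the sample margin of Crammer et al. (2002). Keeping one Perceptron for each pair of topics, as Loza Mencía and Fürnkranz (2008) do, gives $O(k^2/\gamma^2)$ mistakes. Since the target consists of only $k$ vectors, one might expect a good prototype algorithm to replace $k^2$ by $k$. We show that no deterministic prototype algorithm can, although other algorithms nearly do.

| Learner | Worst-case mistakes | Where |
|---|---|---|
| MMP with the Max update | $2^{\Omega(k)}$ at constant $\gamma$ | Section 6 |
| Every deterministic prototype algorithm | $\Omega(k^2/(\gamma^2\log k))$ | Theorem 5 |
| A polynomial-time prototype algorithm | $O(k^2\log(k/\gamma)/\gamma^2)$ | Theorem 4 |
| An algorithm without prototypes | $O(k\log^3k/\gamma^2)$ | Theorem 7 |

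The bounds also cover the two margins jointly. When $\phi$ is below a fixed power of $\gamma/k$, the optimal mistake bound of prototype algorithms is $(k/\gamma^2)\min\{k,\log(1/\phi)\}$, up to factors logarithmic in $k/\gamma$.

Several earlier results are related. For prototype algorithms, MMP gives $2/\phi^2$ mistakes on unit-norm documents. Cutting-plane methods (Maass and Turán, 1994) give about $nk\log(1/\phi)$ in dimension $n$. A random projection can reduce $n$, but the guarantee then holds only with high probability and degrades with the length of the sequence. Guruganesh et al. (2021) study online multiclass prediction with the distance to the correct region as the loss.

The closest negative result is by Diakonikolas et al. (2026). They use prototypes of widely different norms to show that the multiclass Perceptron can need super-polynomially many updates, and they turn to pairwise predictors instead. Their bound concerns one update rule, while ours concerns all of them.

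In the language of learning theory, prototype algorithms are *proper*. Daniely and Shalev-Shwartz (2014) showed that proper multiclass learners can be suboptimal in the batch setting. For online binary classification, Hanneke et al. (2021) bound the proper mistake bound by roughly the product of the Littlestone dimension and the dual Helly number, and they note classes that attain this product. To our knowledge, no polynomial gap between optimal proper and improper online learning was known for multiclass linear prediction with a margin.

Sections 2 and 3 fix the setting. Sections 4 and 5 describe and analyze the prototype algorithm. Section 6 proves the lower bound, and Section 7 shows how to avoid it by giving up prototypes.

## 2. Problem Setting

There are $k\ge2$ topics. An example consists of a nonzero document $\bar x\in\mathbb R^n$ and a set $y\subset\{1,\dots,k\}$ of relevant topics. A set of prototypes is a matrix $W\in\mathbb R^{k\times n}$ with rows $\bar w_1,\dots,\bar w_k$. Its error set on an example is
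$$E=\{(r,s): r\in y,\ s\notin y,\ \bar w_r\cdot\bar x\le\bar w_s\cdot\bar x\}.$$
As in Crammer and Singer (2003), ties belong to the error set.

Let $\gamma,\phi\in(0,1]$, and suppose that $W$ has an empty error set on every example of a sequence. We say that $W$ has *geometric margin* $\gamma$ if, for every example and all $r\in y$, $s\notin y$,
$$(\bar w_r-\bar w_s)\cdot\bar x\ \ge\ \gamma\,\|\bar w_r-\bar w_s\|\,\|\bar x\| .$$
It has *Frobenius margin* $\phi$ if the left side is always at least $\phi\|W\|_F\|\bar x\|$. A sequence has geometric margin $\gamma$ if some $W$ attains that margin on it.

## 3. Online Learning with Prototypes

On round $t$ the learner receives $\bar x^t$, ranks the topics, and receives $y^t$. It makes a *mistake* unless every relevant topic is ranked strictly above every non-relevant one.

**Definition 1 (Prototype algorithm)** *A prototype algorithm chooses a matrix $W^t$ as a deterministic function of the first $t-1$ examples, and ranks the topics by the scores $\bar w_r^t\cdot\bar x^t$.*

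The function is arbitrary. The algorithm may store all past examples and spend unlimited time on them.

We count mistakes, which is the IsErr loss of Crammer and Singer (2003). Multiplying our upper bounds by $A$ bounds any ranking loss that is at most $A$ and vanishes on perfect rankings. Our lower bound uses one relevant topic per document. With ties resolved against the learner, each mistake then costs at least $1/3$ under each of their five losses.

## 4. A Maximum-Volume Algorithm

The algorithm keeps, next to $W$, a positive definite $k\times k$ matrix $\Sigma$. Let $e_r$ be the $r$th unit vector of $\mathbb R^k$. For $a=e_r-e_s$, the number $a^\top\Sigma a$ represents the remaining uncertainty about $\bar w_r-\bar w_s$. The algorithm chooses the prototypes that leave room for the most uncertainty, as measured by $\det\Sigma$.

A *constraint* is a pair $(a,d)$, where $a\in\mathbb R^k$ is nonzero and $d$ is an affine function of $W$. A pair $(W,\Sigma)$ *satisfies* it if
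$$2\|W^\top a\|\le d(W)\qquad\text{and}\qquad a^\top\Sigma a+\|W^\top a\|^2\le d(W)^2. \tag{1}$$

> **Input:** $\gamma\in(0,1]$.
>
> **Initialize:** $\mathcal C=\{(e_r,1):1\le r\le k\}$.
>
> **Loop:** For $t=1,2,\dots$
> 1. Let $(W,\Sigma)$ maximize $\det\Sigma$ subject to the constraints in $\mathcal C$. Keep the previous pair if $\mathcal C$ has not changed.
> 2. Rank the topics of $\bar x^t$ using $W$, and receive $y^t$.
> 3. If the error set is not empty, choose any $(r,s)$ in it and add to $\mathcal C$ the constraint
> $$a=e_r-e_s,\qquad d(W)=\frac4\gamma\cdot\frac{(\bar w_r-\bar w_s)\cdot\bar x^t}{\|\bar x^t\|}.$$

*Figure 1: The MaxVol algorithm.*

In the variables $W$ and $B=\Sigma^{1/2}$, the conditions (1) are second-order cone constraints and $\ln\det B$ is concave. Step 1 is therefore a convex program.

Maximizing a volume is the idea behind the method of inscribed ellipsoids (Tarasov et al., 1988), and constraints involving a standard deviation appear in confidence-weighted learning (Crammer et al., 2008). Here the volume is taken only over the $k$ topics. The term $\|W^\top a\|^2$ in (1) supplies the curvature that removes the dependence on $n$.

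## 5. Analysis

We bound $\det\Sigma$ from above and from below. The first lemma shows that every mistake reduces it.

**Lemma 2** *Let $(W,\Sigma)$ and $(W',\Sigma')$ be the pairs held by MaxVol before and after a mistake. Then $\det\Sigma'\le(1+\gamma^2/256)^{-2}\det\Sigma$.*

**Proof** Put $B=\Sigma^{1/2}$, $C=(B^{-1}\Sigma'B^{-1})^{1/2}$ and $D=W'-W$. Then $\Sigma'=BC^2B$, so we must show that $\det C\le(1+\gamma^2/256)^{-1}$. We construct two solutions of the old program, both with prototypes $W_0=(W+W')/2$.

Fix an old constraint with vector $\alpha$. Let $d,d'$ be the values of its affine function at $W,W'$, and put
$$v=W^\top\alpha,\quad v'=W'^\top\alpha,\quad \sigma=\sqrt{d^2-\|v\|^2},\quad \sigma'=\sqrt{d'^2-\|v'\|^2}.$$
By (1), $\sigma\ge\|B\alpha\|>0$ and $\sigma'\ge\|CB\alpha\|$. The first condition in (1) holds at $W_0$ by convexity. Let $\sigma_0$ be the analogue of $\sigma$ at $W_0$. The parallelogram law gives
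$$4\sigma_0^2=2\sigma^2+2\sigma'^2+\|v-v'\|^2-(d-d')^2. \tag{2}$$

Since $d=\|(\sigma,v)\|$, the triangle inequality gives $(d-d')^2\le(\sigma-\sigma')^2+\|v-v'\|^2$. Hence
$$\sigma_0\ge(\sigma+\sigma')/2\ge\|(I+C)B\alpha\|/2. \tag{3}$$

Next, divide the identity $d^2-d'^2=(\sigma-\sigma')(\sigma+\sigma')+(v-v')\cdot(v+v')$ by $d+d'$. As $\sigma+\sigma'\le d+d'$ and $\|v+v'\|\le(d+d')/2$, we get $|d-d'|\le|\sigma-\sigma'|+\|v-v'\|/2$. Thus $(d-d')^2\le2(\sigma-\sigma')^2+\|v-v'\|^2/2$, and (2) yields
$$\sigma_0^2\ \ge\ \sigma\sigma'+\tfrac18\|v-v'\|^2\ \ge\ \alpha^\top\big(BCB+\tfrac18DD^\top\big)\alpha. \tag{4}$$

Write $G=BCB$. By (3) and (4), $W_0$ satisfies all old constraints together with either of the matrices $B\big(\frac{I+C}2\big)^2B$ and $G+\frac18DD^\top$. The optimality of $\Sigma$ therefore gives
$$\det\Big(\frac{I+C}2\Big)^2\le1,\qquad \det C\cdot\det\big(I+\tfrac18G^{-1/2}DD^\top G^{-1/2}\big)\le1. \tag{5}$$

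Let $a$ be the vector of the new constraint. Suppose first that $\|CBa\|\le\|Ba\|/2$. Then $C$ has an eigenvalue of at most $1/2$. The ratio $(1+c)^2/(4c)$ is at least $1$ for all $c>0$ and at least $9/8$ for $c\le1/2$. So the first inequality in (5) gives $\det C\le8/9$, which suffices.

Otherwise $a^\top Ga\le\|Ba\|\,\|CBa\|\le2\|CBa\|^2$. Let $\bar x$ be the current document, scaled to unit norm. The mistake means that $(W^\top a)\cdot\bar x\le0$, while $(W',\Sigma')$ satisfies the new constraint. Hence
$$\|D^\top a\|\ \ge\ (W'^\top a)\cdot\bar x\ \ge\ \tfrac\gamma4\|CBa\|.$$
It follows that $G^{-1/2}DD^\top G^{-1/2}$ has an eigenvalue of at least $\|D^\top a\|^2/(a^\top Ga)\ge\gamma^2/32$. The second inequality in (5) completes the proof. ∎

The second lemma limits the range of scales that a target needs. Similar shortening of gaps between scales is used in metric compression (Indyk and Wagner, 2017).

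**Lemma 3** *If a sequence has geometric margin $\gamma$, then some set of prototypes has both geometric margin $3\gamma/5$ and Frobenius margin $2(\gamma/4k)^k$ on it.*

**Proof** We may assume that some example has both a relevant and a non-relevant topic. Take prototypes with geometric margin $\gamma$, and a Euclidean minimum spanning tree on the distinct points among them. Let its edge lengths be $\ell_1\ge\ell_2\ge\cdots$, and put $\epsilon=\gamma/(4k)$. Define new lengths by
$$\ell_1'=1,\qquad \ell_{i+1}'/\ell_i'=\max\{\ell_{i+1}/\ell_i,\ \epsilon\}.$$
Rebuild the tree with these lengths and the old edge directions, placing one vertex at the origin. This gives prototypes $W'$ with $\|W'\|_F\le k^{3/2}$.

Fix an example, scaled so that $\|\bar x\|=1$, and topics $r\in y$, $s\notin y$. Put $\Delta=\bar w_r-\bar w_s$ and $\Delta'=\bar w_r'-\bar w_s'$. Let $i$ be the smallest index of an edge on the tree path between the two prototypes, and let $\lambda=\ell_i'/\ell_i$. Minimality of the tree implies $\|\Delta\|\ge\ell_i$.

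Consider another edge $j$ of the path. If no ratio between positions $i$ and $j$ was changed, then $\ell_j'=\lambda\ell_j$. Otherwise both $\ell_j'$ and $\lambda\ell_j$ lie in $[0,\epsilon\ell_i']$. Summing along the path,
$$\|\Delta'-\lambda\Delta\|\le k\epsilon\ell_i'\le\tfrac\gamma4\lambda\|\Delta\|.$$
So $\Delta'\cdot\bar x\ge\frac{3\gamma}4\lambda\|\Delta\|$ and $\|\Delta'\|\le\frac54\lambda\|\Delta\|$, which gives the geometric margin. Moreover,
$$\Delta'\cdot\bar x\ge\tfrac{3\gamma}4\ell_i'\ge\tfrac{3\gamma}4\epsilon^{k-2}\ge2\epsilon^kk^{3/2},$$
which gives the Frobenius margin. ∎

**Theorem 4 (Mistake bound)** *On any sequence with geometric margin $\gamma$, MaxVol makes at most*
$$257\,\frac{k^2}{\gamma^2}\ln\frac{4k}\gamma$$
*mistakes. If some $W^*$ has geometric margin $\gamma/2$ and Frobenius margin $\phi$, then MaxVol makes at most $257\,(k/\gamma^2)\ln(2/\phi)$ mistakes.*

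**Proof** By Lemma 3 it suffices to prove the second claim. Scale $W^*$ so that $\|W^*\|_F=1/2$, and let $\Sigma^*=\phi^2I/4$. This pair satisfies the initial constraints.

For an added constraint put $v=W^{*\top}a$. The two margins give $d(W^*)\ge2\|v\|\ge\phi$. Hence $d(W^*)^2-\|v\|^2\ge3\phi^2/4\ge a^\top\Sigma^*a$, and the pair is always feasible. The maximum in Step 1 is attained by compactness, and it is always at least $(\phi/2)^{2k}$.

Initially the diagonal entries of $\Sigma$ are at most $1$, so $\det\Sigma\le1$. After $M$ mistakes, Lemma 2 gives $M\ln(1+\gamma^2/256)\le k\ln(2/\phi)$. Finally, $\ln(1+\gamma^2/256)\ge\gamma^2/257$. ∎

Exact optimization is unnecessary. If Step 1 returns a feasible pair within a factor $1+\gamma^2/512$ of the optimum, this factor replaces $1$ in (5), and the bounds change by a constant factor. Since $3\gamma/5>\gamma/2$, the prototypes of Lemma 3, scaled to norm $1/4$, satisfy the constraints with room to spare. The feasible set in $(W,B)$ thus contains a ball of radius $(\gamma/k)^{O(k)}$, and the ellipsoid method performs Step 1 in time polynomial in $k$, $n$ and $1/\gamma$.

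## 6. A Lower Bound for All Prototype Algorithms

We now show that both bounds of Theorem 4 are optimal up to logarithmic factors.

**Theorem 5** *There are absolute constants $c,C,\gamma_0>0$ such that the following holds. Let $k\ge8$, $\gamma\le\gamma_0$, $\phi\le(\gamma/k)^C$ and $n\ge C\gamma^{-6}\ln(k/\gamma)$. For every prototype algorithm there is a sequence of single-label examples in $\mathbb R^n$ on which some $W^*$ has geometric margin $\gamma$ and Frobenius margin $\phi$, and on which the algorithm makes at least*
$$c\,\frac k{\gamma^2}\,\min\Big\{\frac k{\ln k},\ \frac{\ln(1/\phi)}{\ln(k/\gamma)}\Big\}$$
*mistakes.*

The adversary works in stages. In each stage it arranges a quarter of the topics in a tree and forces the learner to give some leaf a large prototype. It then refutes the learner's choice, about $1/\gamma^2$ times per leaf. At the end of the stage, only one path of the tree has to be large in the target. All other topics can be used again at a smaller scale.

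Refuting every hypothesis from a jointly inconsistent set of examples is the argument behind the dual Helly number (see Hanneke et al., 2021). Reusing the candidates resembles lower bounds for decision lists (Simon, 1995). Expressing a sum through pairwise constraints on several coordinates was suggested by the gadgets of Kyng and Zhang (2017).

### 6.1 The examples of a stage

Take $\gamma_0=5\cdot10^{-5}$ and put
$$m=\lfloor10^{-4}/\gamma\rfloor\ge2,\qquad K=750m,\qquad H=\lceil\log_mk\rceil.$$
We first work in a space of dimension polynomial in $k/\gamma$. A *fresh* vector is a coordinate vector that has not been used before. Set aside one topic $o$. Choose a fresh vector $\bar b$, and a fresh vector $\bar e_v$ for each topic $v\ne o$. Initially all topics other than $o$ are *free*.

At the start of a stage, choose a free topic $z$. Arrange $\lfloor k/4\rfloor$ other free topics in an $m$-ary tree, filled level by level from left to right. The tree has depth at most $H$ and has $q\ge k/16$ leaves. Give every non-root node $v$ a fresh vector $\bar u_v$, and put $\bar u_v=\bar e_z$ when $v$ is the root. For every node $p$ define
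$$\bar x_p=\bar b+2\bar e_z+20\Big(\bar e_p-\sum_{v\text{ child of }p}\bar u_v\Big).$$
The *basic examples* of the stage are the following.

| Type | Document | Relevant topic |
|---|---|---|
| (a) | $\bar b\pm\bar d/2$, where $\bar d$ is any $\bar e_v$ or $\bar u_v$ | $o$ |
| (b) | $\bar b+2\bar e_z$ | $z$ |
| (c) | $\bar b+2\bar e_v\pm K\bar u_v$, where $v$ is a node | $v$ |
| (d) | $\bar x_p$, where $p$ is an internal node | $z$ |

**Lemma 6** *If $W$ has an empty error set on every basic example, then $(\bar w_p-\bar w_z)\cdot\bar x_p>0$ for some leaf $p$.*

**Proof** Subtract $\bar w_o$ from all prototypes, and put $\beta_v=-\bar w_v\cdot\bar b$. Type (a) gives $|\bar w_v\cdot\bar d|<2\beta_v$ for every $v\ne o$ and every listed $\bar d$. In particular, $\beta_v>0$.

In types (b) and (c), compare the relevant topic with $o$, averaging over the two signs in (c). This gives $\bar w_v\cdot\bar e_v>\beta_v/2$ whenever $v$ is $z$ or a node.

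Let $v$ be a node and let $p\notin\{v,o\}$ be any other topic. In type (c), topic $v$ beats $p$ on the document with the plus sign, and it beats $o$ on the document with the minus sign. Adding these two inequalities,
$$2\bar w_v\cdot(\bar b+2\bar e_v)>\bar w_p\cdot(\bar b+2\bar e_v)+K\,\bar w_p\cdot\bar u_v .$$
The bounds from type (a) turn this into
$$6\beta_v>K\,\bar w_p\cdot\bar u_v-5\beta_p. \tag{6}$$

Call a node $p$ *large* if $\beta_p\ge62m\beta_z$. If $v$ is the root, then (6) with $p=z$ gives $6\beta_v>(375m-5)\beta_z\ge372m\beta_z$. So the root is large.

For a large node $p$ we have
$$\bar w_z\cdot\bar x_p<(43+40m)\beta_z\le\beta_p,\qquad \bar w_p\cdot\bar x_p>5\beta_p-20\sum_v\bar w_p\cdot\bar u_v,$$
where the sum is over the children of $p$. Therefore
$$(\bar w_p-\bar w_z)\cdot\bar x_p>4\beta_p-20\sum_v\bar w_p\cdot\bar u_v. \tag{7}$$
If $p$ is internal, type (d) makes the left side negative, so some child $v$ has $\bar w_p\cdot\bar u_v>\beta_p/(5m)$. Then (6) gives $6\beta_v>145\beta_p$, and $v$ is large. Descending from the root, we reach a large leaf. There the sum in (7) is empty, which proves the claim. ∎

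### 6.2 Proof of Theorem 5

**The adversary.** A stage lasts $qm^2$ rounds. On round $t$, if $W^t$ errs on a basic example of the stage, the adversary presents that example. Otherwise it takes a leaf $p$ given by Lemma 6, a fresh vector $\bar f^t$, and a sign $\epsilon_t$ with $\epsilon_t(\bar w^t_p-\bar w^t_z)\cdot\bar f^t\ge0$. It presents the document
$$\bar x_p+20m\,\epsilon_t\bar f^t$$
with relevant topic $z$. We call this a *test* of $p$. In both cases the learner makes a mistake.

When the stage ends, some leaf has been tested at most $m^2$ times in it. The path from the root to one such leaf is the *chosen path*. Its nodes and $z$ cease to be free.

A stage uses up at most $H+2$ topics. The adversary can therefore play any number $P\le\lceil k/(2H+4)\rceil$ of stages, since more than $k/2-1\ge k/4+1$ topics are free when the last one begins. This forces at least $Pkm^2/16$ mistakes.

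**The target.** List the chosen path of the first stage from leaf to root, followed by the topic $z$ of that stage. Continue in the same way with the later stages. The topics that are still free share one last position. Give a topic in position $j=0,1,\dots$ the scale $\rho_v=(2K)^{-j}$. Put $\rho_o=0$ and $\bar w_o^*=0$, and for $v\ne o$ put
$$\bar w_v^*=\rho_v(\bar e_v-\bar b+\bar h_v).$$
The vector $\bar h_v$ is defined as follows.

- If $v$ is an internal node of a chosen path and $v'$ is its child on that path, then $\bar h_v$ is the vector $\bar u_{v'}$ of that stage.
- If $v$ is the leaf of a chosen path, then $\bar h_v=-\frac1m\sum_t\epsilon_t\bar f^t$, summed over its tests in that stage.
- Otherwise $\bar h_v=0$.

In all cases $\|\bar h_v\|\le1$, so $\|\bar w_v^*\|\le\sqrt3\rho_v$.

**The margins.** For a presented document $\bar x$ and a topic $v\ne o$, write $\psi_v=\bar w_v^*\cdot\bar x/\rho_v$. The values of $\psi$ are as follows.

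- In type (a), all values are at most $-1/2$.
- In type (b), $\psi_z=1$ and all other values are $-1$.
- In type (c), $\psi_v=1$. All other values are $-1$, except when $v$ is on the chosen path of the stage. In that case the parent of $v$ (or $z$, if $v$ is the root) has value $-1\pm K$. This topic follows $v$ in the list.
- In type (d) and in a test of $p$, $\psi_z=1$, and the topics other than $z$ and $p$ have value $-1$. If $p$ is on the chosen path of the stage, then $\bar h_p\cdot\bar x=-20$ and $\psi_p=-1$. Otherwise $\psi_p=19$. In that case $p$ is still free after the stage, so it follows $z$ in the list.

Thus the relevant topic $r$ always has score $\rho_r$. Any other topic $s$ either has score at most $-\rho_s/2$, or has score at most $(K-1)\rho_s$ and satisfies $\rho_s\le\rho_r/(2K)$. Either way,
$$(\bar w_r^*-\bar w_s^*)\cdot\bar x\ \ge\ (\rho_r+\rho_s)/2 .$$
Every document has norm at most $751m$. The geometric margin is therefore at least $1/(2\sqrt3\cdot751m)\ge3\gamma$. The Frobenius margin is at least
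$$\frac{(2K)^{-P(H+2)}}{1502\,m\sqrt{3k}}\ \ge\ 2(\gamma/k)^{CP}$$
for a suitable absolute constant $C$, because $2K\le m^{12}$ and $m^H\le km$. We choose
$$P=\min\Big\{\Big\lceil\frac k{2H+4}\Big\rceil,\ \Big\lfloor\frac{\ln(1/\phi)}{C\ln(k/\gamma)}\Big\rfloor\Big\}\ge1 .$$
The Frobenius margin is then at least $2\phi$, and $Pkm^2/16$ has the order claimed.

**The dimension.** The number of coordinates used is bounded in advance by a polynomial in $k/\gamma$. For $C$ large enough, $\mathbb R^n$ contains that many unit vectors whose pairwise inner products are at most $\gamma^3$ in absolute value. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $\Pi$ be the linear map that sends the coordinate vectors to them.

Each document, target prototype and difference of two target prototypes has at most $\gamma^{-2}$ nonzero coordinates. For any two such vectors, equal or not,
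$$|\Pi\bar v\cdot\Pi\bar v'-\bar v\cdot\bar v'|\le\gamma^3\|\bar v\|_1\|\bar v'\|_1\le\gamma\|\bar v\|\,\|\bar v'\|.$$
Since the geometric margin is at least $3\gamma$, applying $\Pi$ multiplies both margins by at least $\frac2{3(1+\gamma)}\ge\frac12$. Given a learner in $\mathbb R^n$, the adversary plays against the prototypes $\Pi^\top\bar w_v^t$ and presents $\Pi\bar x$ in place of $\bar x$. The learner's scores, and hence its mistakes, are the same. ∎

Additive updates can fare much worse than Theorem 5 requires. Take topics $o,1,\dots,k-1$ and the following examples: $\bar b\pm\bar e_v/2$ with relevant topic $o$; $\bar b+2\bar e_1$ with topic $1$; and $\bar b+2\bar e_{v+1}\pm34\bar e_v$ with topic $v+1$. The prototypes $\bar w_o^*=0$ and $\bar w^*_v=68^v(\bar e_v-\bar b)$ have geometric margin $1/100$. The derivation of (6) shows that all consistent prototypes satisfy $\beta_{v+1}>2\beta_v>0$.

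Now cycle MMP through these examples with the Max update and the IsErr loss. Each $\beta_v=(\bar w_o-\bar w_v)\cdot\bar b$ is an integer that changes by at most $2$ per mistake. So MMP makes at least $2^{k-3}$ mistakes. This growth of the weights is the phenomenon exploited by Diakonikolas et al. (2026).

## 7. Ranking without Prototypes

It remains to show that the quadratic bound is caused by the representation.

**Theorem 7** *Given $\gamma$, $T$ and $\delta$, there is a randomized online algorithm that, on any sequence of $T$ examples with geometric margin $\gamma$, makes at most*
$$M_0=96\,k\ln^3(3k)/\gamma^2$$
*mistakes with probability at least $1-\delta$. Its memory and its time per round are $(k+n)\,\mathrm{poly}(1/\gamma,\log(kT/\delta))$. For every $n$ there is also a deterministic algorithm with mistake bound $M_0$ on such sequences of any length.*

Projecting the target prototypes on a random direction reduces them to an ordering of the topics, in which their scales no longer matter. We learn many such orderings at once by matrix multiplicative weights (Tsuda et al., 2005). Hazan et al. (2012) used that method to learn a single ordering without features, and our three logarithms arise as theirs do. The fast implementation follows Arora and Kale (2007).

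**Proof** Put $L=\ln(3k)$, $\eta=\gamma/(8L)$ and $R=\lceil M_0/k\rceil$. Let $W^*$ attain the margin.

*Hashing.* Draw $N=\lceil128\gamma^{-2}\ln(2Tk^2/\delta)\rceil$ standard Gaussian vectors $\bar g_j$, and let $h_j(\bar x)=\operatorname{sign}(\bar g_j\cdot\bar x)\in\{\pm1\}$. If two vectors have cosine $\mu$, the product of their hashes has mean $\frac2\pi\arcsin\mu$ (Goemans and Williamson, 1995). Since $2/\pi-1/8>1/2$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$,
$$\frac1N\sum_jh_j(\bar x^t)\operatorname{sign}\big(\bar g_j\cdot(\bar w_r^*-\bar w_s^*)\big)\ge\frac\gamma2\qquad\text{for all }t,\ r\in y^t,\ s\notin y^t. \tag{8}$$

*The algorithm.* It keeps Hermitian matrices $S_1,\dots,S_N$ of order $3k$, initially zero. We call their indices *slots*. Each topic owns one current slot. When that slot has taken part in $R$ updates, the topic moves to an unused slot.

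If topics $r,s$ currently own slots $p,q$, let $X_{rs}=\mathrm i(e_pe_q^\top-e_qe_p^\top)$. Then $X_{sr}=-X_{rs}$ and $X_{rs}^2=e_pe_p^\top+e_qe_q^\top$. For the current document $\bar x$ define
$$V_{rs}=\sum_jh_j(\bar x)\operatorname{tr}(e^{S_j}X_{rs}),\qquad Q_{rs}=\sum_j\operatorname{tr}(e^{S_j}X_{rs}^2).$$
The algorithm uses antisymmetric estimates $\hat V_{rs}$ with $|\hat V_{rs}-V_{rs}|\le\eta Q_{rs}/3$, and merge-sorts the topics according to their signs.

In the resulting list, $\hat V_{sr}\ge0$ whenever $r$ directly follows $s$. This does not need transitivity, because in a merge each output element is followed either by its old successor or by the element it was just compared with. After a mistake, some relevant topic $r$ directly follows a non-relevant topic $s$. For this pair $V_{rs}\le\eta Q_{rs}/3$. The algorithm then updates
$$S_j\leftarrow S_j+\eta h_j(\bar x)X_{rs}-\eta^2X_{rs}^2\qquad(j=1,\dots,N).$$

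*The potential.* For $X=X_{rs}$ and $h=\pm1$,
$$e^{\eta hX-\eta^2X^2}=I+e^{-\eta^2}\big(h\sinh\eta\cdot X-(e^{\eta^2}-\cosh\eta)X^2\big).$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{S+Z}\le\operatorname{tr}(e^Se^Z)$ for Hermitian $S,Z$. So an update increases $\sum_j\operatorname{tr}e^{S_j}$ by at most
$$e^{-\eta^2}\big(V_{rs}\sinh\eta-(e^{\eta^2}-\cosh\eta)Q_{rs}\big).$$
This is not positive, as $\sinh\eta\le3\eta/2$ and $e^{\eta^2}-\cosh\eta\ge\eta^2/2$. Hence $\frac1N\sum_j\operatorname{tr}e^{S_j}\le3k$ at all times, and Jensen's inequality gives
$$\frac1N\sum_j\lambda_{\max}(S_j)\le L. \tag{9}$$

*The comparator.* The discrete sine transform gives, for integers $|d|<k$,
$$\operatorname{sign}(d)=\sum_{0<l<k,\ l\text{ odd}}c_l\sin\frac{\pi ld}k,\qquad c_l=\frac2k\cot\frac{\pi l}{2k}\in\Big(0,\frac4{\pi l}\Big].$$
In particular, $\sum_lc_l\le2L$. For a slot $p$ that is ever owned by topic $r$, let $\tau_j(p)$ be the number of topics $s$ with $\bar g_j\cdot\bar w_s^*<\bar g_j\cdot\bar w_r^*$. For unused slots let $\tau_j(p)=0$.

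The matrix with entries $\sum_lc_l\exp\big(\mathrm i\pi l(\tau_j(p)-\tau_j(q))/k\big)$ is positive semidefinite. Add a nonnegative multiple of the identity to obtain a matrix $U_j$ whose diagonal entries are $2L$. Then
$$\operatorname{tr}(U_jX_{rs})=2\operatorname{sign}\big(\bar g_j\cdot(\bar w_r^*-\bar w_s^*)\big),\qquad\operatorname{tr}(U_jX_{rs}^2)=4L,\qquad\operatorname{tr}U_j=6kL.$$
After $M$ updates, (8) and (9) give
$$\frac{\gamma^2M}{16L}=\eta\gamma M-4L\eta^2M\le\frac1N\sum_j\operatorname{tr}(U_jS_j)\le6kL^2.$$
Thus $M\le M_0$ after every update. At most $2M_0/R\le2k$ slots are ever abandoned, so the slots do not run out.

*Running time.* With $u=(e_p-\mathrm ie_q)/\sqrt2$ and $u'=(e_p+\mathrm ie_q)/\sqrt2$, we have $X_{rs}=uu^*-u'u'^*$ and $X_{rs}^2=uu^*+u'u'^*$. It therefore suffices to estimate all the numbers $\|e^{S_j/2}u\|^2$ and $\|e^{S_j/2}u'\|^2$ with relative error $\eta/3$.

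Each $S_j$ has $O(kR)$ nonzero entries and norm at most $2\eta R$. A Taylor polynomial $F$ of degree $O(\eta R+\log(1/\eta))$ approximates $e^{\lambda/2}$ on its spectrum with relative error $\eta/30$. On each round, draw a normalized Gaussian matrix $Z$ with $O(\eta^{-2}\log(NkT/\delta))$ rows. By the Johnson–Lindenstrauss lemma, with probability at least $1-\delta/(2T)$ it preserves the squared norms of all the vectors $F(S_j)u$ and $F(S_j)u'$ with relative error $\eta/10$.

The matrices $ZF(S_j)$ are computed by sparse multiplication. Each of the $O(k\log k)$ comparisons then reads two columns of each of them. Since $R=O(L^3/\gamma^2)$, the stated time and memory follow.

*Determinism.* For fixed $n$, the functions $\bar g\mapsto\operatorname{sign}(\bar g\cdot\bar x)\operatorname{sign}(\bar g\cdot\bar w)$ have level sets of finite VC dimension. By the uniform law of large numbers, some finite list $\bar g_1,\dots,\bar g_N$ approximates all their means within $\gamma/8$. With this list, (8) holds for every sequence. Taking $\hat V=V$ gives a deterministic algorithm. ∎

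Taking $\phi$ small enough in Theorem 5 and combining the three theorems, we obtain the separation.

**Corollary 8** *Let $k$, $\gamma$ and $n$ be as in Theorem 5. On sequences with geometric margin $\gamma$, the optimal mistake bound of prototype algorithms lies between $ck^2/(\gamma^2\ln k)$ and $257k^2\ln(4k/\gamma)/\gamma^2$. It exceeds the optimal bound of unrestricted deterministic algorithms by a factor of $\Omega(k/\ln^4k)$.*

## 8. Summary and Discussion

We have determined, up to logarithmic factors, the best mistake bound attainable with one prototype per topic under the geometric margin. A better update can reduce the number of mistakes from exponential to nearly quadratic in $k$. No deterministic update can improve on the bound of independent pairwise Perceptrons by more than a logarithmic factor. A different representation reduces the number to nearly linear, and it also keeps time and memory nearly linear in $k$. Since the lower bound uses single-label documents, these conclusions apply to ordinary multiclass prediction as well.

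The lower bound relies on the adversary knowing the current prototypes. It extends to randomized learners whose prototypes are visible, but not to those that hide their random choices. In binary classification, hidden randomization is known to close such gaps up to a factor logarithmic in the horizon (Chase and Mehalel, 2026). Our results concern separable data, we have not optimized constants, and we have not tested the algorithms on text corpora. The exact logarithmic factors in Corollary 8 remain open.
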